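# A DIRECT PROOF THAT KKT GRAPHS ARE B-DIFFERENTIABLE LIPSCHITZ MANIFOLDS UNDER FULL AMENABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levy and Rockafellar proved that, for a canonically perturbed nonlinear program with $\mathcal C^2$ data and fully amenable constraint sets, the graph of the KKT multifunction is locally a B-differentiable Lipschitz manifold. We derive this theorem, under the same hypotheses, from the first-order multiplier rule and Taylor's formula. The proof rests on one inequality. Applied at two points and added, it gives Lipschitz coordinates on the graph. Applied at two cluster points of a difference quotient and added, it gives differentiability, because the curvature terms cancel.

**Key words:** KKT multifunction; B-derivative; amenable set; metric projection

## 1. INTRODUCTION

Let $X\subseteq\mathbb R^n$ be a closed set and $K\subseteq\mathbb R^m$ a closed convex cone. Let $f_0:\mathbb R^d\times\mathbb R^n\to\mathbb R$ and $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ be of class $\mathcal C^2$. For parameters $(u,v,w)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^d$, consider the problem

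$$\text{minimize } f_0(w,x)-\langle v,x\rangle\ \text{ subject to }\ x\in X,\quad F(w,x)+u\in K.$$

Its Karush-Kuhn-Tucker (KKT) conditions are

$$y\in N_K\big(F(w,x)+u\big),\qquad v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y\in N_X(x).\tag{1}$$

Normal cones consist of limits of proximal normals, and they are empty at points outside the set. For convex sets they are the cones of convex analysis. We write $S_{\rm KKT}(u,v,w)$ for the set of pairs $(x,y)$ that satisfy (1).

The main theorem of Levy and Rockafellar [8, Theorem 3.12] concerns a point $(\bar u,\bar v,\bar w;\bar x,\bar y)$ of $\operatorname{gph}S_{\rm KKT}$ such that $X$ is fully amenable at $\bar x$ and $K$ is fully amenable at $F(\bar w,\bar x)+\bar u$. It says that around this point the graph is a B-differentiable Lipschitz manifold of dimension $m+n+d$. Our purpose is to give a short proof of that statement.

The proof in [8] obtains the Lipschitz structure from prox-regularity [12] and Minty's theorem [9]. It obtains differentiability from Poliquin's theorem on subgradient mappings [11], which in turn relies on the calculus of second-order epi-derivatives [14]. Later accounts in [15, Chapter 13] and [10] also pass through epi-derivatives. Christof and Wachsmuth [3] reach directional differentiability by an elementary cluster point argument, but they take twice epi-differentiability as a hypothesis.

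The closest earlier work treats projections, and more generally optimal solutions, when multipliers are not unique. See Shapiro [16], Auslender and Cominetti [1], Dempe [4], and, for projections under convex constraints, Facchinei and Pang [5, Section 4.4]. There the directional derivative is identified as the solution of an auxiliary quadratic or minimax problem. Related formulas for graphical derivatives of normal cone mappings appear in [6] and [2]. We take from this literature the idea of passing to cluster points of difference quotients and multipliers, and our inequality (9) is a form of the saddle-point condition for that minimax problem. We also borrow the reduction to normal cone mappings from [8] and the coordinates $x+p$ from [9] and [13]. The Lipschitz estimate in Section 2 is the usual one for prox-regular sets; cf. [12].

The simplification lies in the proof of differentiability, and it has two sources. First, our basic inequality admits infeasible test points. Straight lines can therefore replace the second-order feasible arcs of epi-derivative calculus, and no error bound or linear programming duality is needed. Second, we test two cluster points against each other, so the derivative never has to be identified and no auxiliary problem has to be analyzed. Unlike the works just cited, we accordingly obtain no formula for the derivative. The only result we quote is the first-order multiplier rule.

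Section 2 proves the basic inequality and constructs the coordinates. Section 3 proves that they are B-differentiable.

## 2. LIPSCHITZ COORDINATES ON THE GRAPH

We begin with the two notions that enter the theorem.

**Definition 2.1** ([13], [8])**.** *A set $M\subseteq\mathbb R^N$ is locally a Lipschitz manifold of dimension $s$ around $\zeta\in M$ if some $\mathcal C^1$ diffeomorphism $\Phi$, from an open neighborhood $U$ of $\zeta$ onto an open subset of $\mathbb R^s\times\mathbb R^{N-s}$, carries $M\cap U$ onto the graph of a Lipschitz continuous mapping $H$ defined on an open subset of $\mathbb R^s$.*

**Definition 2.2** (cf. [15, Definition 10.23])**.** *A closed set $C\subseteq\mathbb R^n$ is strongly amenable at $\bar x\in C$ if there are an open neighborhood $V$ of $\bar x$, a $\mathcal C^2$ mapping $G:V\to\mathbb R^l$ and a closed convex set $D\subseteq\mathbb R^l$ such that*

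$$C\cap V=\{x\in V:G(x)\in D\}\tag{2}$$

*and the following condition holds at $x=\bar x$:*

$$\lambda\in N_D(G(x)),\quad\nabla G(x)^\top\lambda=0\quad\Longrightarrow\quad\lambda=0.\tag{3}$$

*It is fully amenable at $\bar x$ if $D$ can be taken to be polyhedral.*

In [8], full amenability is expressed by writing the indicator function of $C$ locally as $g\circ G$, with $g$ convex and piecewise linear-quadratic and with (3) imposed for $\operatorname{dom}g$. Since $\operatorname{dom}g$ is polyhedral, the choice $D=\operatorname{dom}g$ shows that such a set satisfies Definition 2.2.

The multiplier rule will be used in the following form [15, Theorem 6.14]: *if (2) holds and (3) is satisfied at a point $x\in C\cap V$, then every $p\in N_C(x)$ equals $\nabla G(x)^\top\lambda$ for some $\lambda\in N_D(G(x))$.*

For the next two propositions, fix $C$, $\bar x$, $G$ and $D$ as in Definition 2.2. Polyhedrality is not assumed yet.

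**Proposition 2.3.** *There are $\kappa,r>0$ such that the closed ball $B$ of radius $2r$ about $\bar x$ lies in $V$ and has the following property. Whenever $x\in C\cap B$ and $p\in N_C(x)$ with $|p|<r$, there is a multiplier $\lambda\in N_D(G(x))$ with $\nabla G(x)^\top\lambda=p$, $|\lambda|\le\kappa r$ and*

$$\langle p,x'-x\rangle\le\langle\lambda,G(x')-e\rangle+\tfrac14|x'-x|^2\quad\text{for all }x'\in B,\ e\in D.\tag{4}$$

**Proof.** There are a closed ball $B_0\subseteq V$ about $\bar x$ and a constant $\kappa>0$ such that

$$|\lambda|\le\kappa\,|\nabla G(x)^\top\lambda|\quad\text{for all }x\in C\cap B_0,\ \lambda\in N_D(G(x)).$$

Otherwise there would be points $x_k\to\bar x$ and unit vectors $\lambda_k\in N_D(G(x_k))$ with $\nabla G(x_k)^\top\lambda_k\to0$. As the graph of $N_D$ is closed, a cluster point of $(\lambda_k)$ would violate (3) at $\bar x$. In particular, (3) holds throughout $C\cap B_0$.

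By Taylor's formula there is a constant $L$ with $|G(x')-G(x)-\nabla G(x)(x'-x)|\le L|x'-x|^2$ on $B_0$. Choose $r$ so small that $B\subseteq B_0$ and $\kappa rL\le\frac14$. Given $x$ and $p$, the multiplier rule provides $\lambda$, and $|\lambda|\le\kappa r$. Hence

$$\langle p,x'-x\rangle=\langle\lambda,\nabla G(x)(x'-x)\rangle\le\langle\lambda,G(x')-G(x)\rangle+\tfrac14|x'-x|^2.$$

Since $\langle\lambda,G(x)\rangle\ge\langle\lambda,e\rangle$ for every $e\in D$, this gives (4). □

**Proposition 2.4.** *Let $O$ be the open ball of radius $r$ about $\bar x$. For each $z\in O$, exactly one point $x=P(z)$ satisfies*

$$z-x\in N_C(x),\qquad|z-x|<r.\tag{5}$$

*This point is the projection of $z$ onto $C$, it lies in the interior of $B$, and $|P(z')-P(z)|\le2|z'-z|$ for all $z,z'\in O$.*

**Proof.** A nearest point $x$ of $C$ to $z$ satisfies (5), because $z-x$ is a proximal normal and $|z-x|\le|z-\bar x|<r$.

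Now let $x$ and $x'$ be any solutions of (5) for $z$ and $z'$ in $O$. Both lie in $C$ and in the interior of $B$. Taking $e=G(x')$ in (4) gives

$$\langle z-x,x'-x\rangle\le\tfrac14|x'-x|^2.$$

Exchange $(z,x)$ with $(z',x')$ and add the two inequalities. The result is $\frac12|x'-x|^2\le\langle z'-z,x'-x\rangle$, which yields both uniqueness and the Lipschitz bound. □

One change of variables now carries this over to $S_{\rm KKT}$; compare [8, Theorem 2.8].

**Theorem 2.5.** *Let $(\bar x,\bar y)\in S_{\rm KKT}(\bar u,\bar v,\bar w)$, and let $X$ be strongly amenable at $\bar x$. Then $\operatorname{gph}S_{\rm KKT}$ is locally a Lipschitz manifold of dimension $m+n+d$ around $(\bar u,\bar v,\bar w;\bar x,\bar y)$. In Definition 2.1 one can take*

$$H(w,z,b)=\big(P_X(z),P_K(b)\big)\quad\text{on }\ \mathbb R^d\times O_X\times O_K,\tag{6}$$

*where $P_X:O_X\to X$ and $P_K:O_K\to K$ come from Proposition 2.4, applied to any representations as in Definition 2.2 of $X$ at $\bar x$ and of $K$ at $F(\bar w,\bar x)+\bar u$.*

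**Proof.** The cone $K$ always has such a representation, with $G$ the identity and $D=K$. Let $r_X$ and $r_K$ be the radii of $O_X$ and $O_K$. Put

$$p=v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y,\qquad a=F(w,x)+u,$$

and let $\bar p$ be the value of $p$ at the reference point. Choose $\varepsilon>0$ with $\varepsilon|\bar p|<r_X$ and $\varepsilon|\bar y|<r_K$, and define

$$\Phi(u,v,w;x,y)=(w,z,b;x,a),\quad\text{where }z=x+\varepsilon p,\quad b=a+\varepsilon y.$$

This is a $\mathcal C^1$ diffeomorphism of the whole space, its inverse being given by

$$y=\frac{b-a}{\varepsilon},\qquad u=a-F(w,x),\qquad v=\frac{z-x}{\varepsilon}+\nabla_xf_0(w,x)+\nabla_xF(w,x)^\top y.$$

In the new variables, (1) reads $z-x\in N_X(x)$ and $b-a\in N_K(a)$. Let $U$ be the open set on which

$$z\in O_X,\qquad|z-x|<r_X,\qquad b\in O_K,\qquad|b-a|<r_K.$$

It contains the reference point, by the choice of $\varepsilon$. Proposition 2.4 says precisely that $\Phi(U\cap\operatorname{gph}S_{\rm KKT})$ is the graph of the mapping (6), and that this mapping is Lipschitz continuous. □

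## 3. ONE-SIDED DIFFERENTIABILITY

A mapping $H$ is *B-differentiable* at $q$ if the quotients $h\mapsto[H(q+th)-H(q)]/t$ converge as $t\searrow0$, uniformly on bounded sets, to a continuous mapping $DH(q)$. When $H$ is Lipschitz continuous, the quotients share its Lipschitz constant, so it is enough that they converge for each fixed $h$.

**Definition 3.1** ([8])**.** *A set is locally a B-differentiable Lipschitz manifold of dimension $s$ around one of its points if Definition 2.1 holds with a mapping $H$ that is B-differentiable at every point of its domain.*

In view of (6), it remains only to differentiate the projection.

**Proposition 3.2.** *If the set $D$ is polyhedral, the mapping $P$ of Proposition 2.4 is B-differentiable at every $z\in O$.*

**Proof.** Fix $z\in O$ and $h\in\mathbb R^n$. Translate coordinates in $\mathbb R^n$ and $\mathbb R^l$ so that $P(z)=0$ and $G(0)=0$. Then $0\in D$ and $0\in\operatorname{int}B$. With $A=\nabla G(0)$ and $Q(\xi)=\frac12\nabla^2G(0)(\xi,\xi)$, we have

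$$G(t\xi)=tA\xi+t^2Q(\xi)+o(t^2)\quad\text{uniformly for bounded }\xi.$$

For small $t>0$ write $P(z+th)=t\xi_t$, so that $|\xi_t|\le2|h|$. Let $\lambda_t$ be a multiplier given by Proposition 2.3 for $x=t\xi_t$ and $p=z+t(h-\xi_t)$. The pairs $(\xi_t,\lambda_t)$ are bounded. To prove that $\xi_t$ converges, it therefore suffices to show that $\xi=\xi'$ for any two cluster points $(\xi,\lambda)$ and $(\xi',\lambda')$ of these pairs as $t\searrow0$.

Passing to the limit along a sequence that yields $(\xi',\lambda')$, we have $G(t\xi_t)/t\to A\xi'$ and obtain three facts.

(a) *$\lambda'\in N_D(0)$ and $A^\top\lambda'=z$.* These are the limits of the conditions that define $\lambda_t$.

(b) *$\langle z,\xi'\rangle\ge0$.* Since $0\in D$, we have $\langle\lambda_t,G(t\xi_t)/t\rangle\ge0$. Hence $\langle\lambda',A\xi'\rangle\ge0$, and (a) applies.

(c) *$\tau A\xi'\in D$ for all small $\tau>0$.* Describe $D$ by finitely many inequalities $\langle c_i,e\rangle\le\beta_i$, where necessarily $\beta_i\ge0$. If $\beta_i=0$, then $\langle c_i,G(t\xi_t)/t\rangle\le0$, so $\langle c_i,A\xi'\rangle\le0$. The inequalities with $\beta_i>0$ hold at every point near $0$.

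By (c), for *every* small $t>0$ we may apply (4) at $x=t\xi_t$ with $x'=t\xi'$ and $e=tA\xi'$. This gives

$$t\langle z,\xi'-\xi_t\rangle+t^2\langle h-\xi_t,\xi'-\xi_t\rangle\le t^2\langle\lambda_t,Q(\xi')\rangle+\tfrac14t^2|\xi'-\xi_t|^2+o(t^2).\tag{7}$$

By (a) we also have $\langle\lambda',G(t\xi_t)\rangle\le0$, that is,

$$t\langle z,\xi_t\rangle\le-t^2\langle\lambda',Q(\xi_t)\rangle+o(t^2).\tag{8}$$

Add (7) and (8). The only first-order term left is $t\langle z,\xi'\rangle$ on the left side, and by (b) it can be dropped. Divide by $t^2$ and pass to the limit along a sequence that yields $(\xi,\lambda)$:

$$\langle h-\xi,\xi'-\xi\rangle\le\langle\lambda,Q(\xi')\rangle-\langle\lambda',Q(\xi)\rangle+\tfrac14|\xi'-\xi|^2.\tag{9}$$

Now exchange the two cluster points and add the resulting inequality to (9). The terms in $Q$ cancel, leaving

$$|\xi'-\xi|^2\le\tfrac12|\xi'-\xi|^2.$$

Thus $\xi=\xi'$. □

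Polyhedrality was used only in (c). It cannot simply be omitted, since the projection onto a closed convex set may fail to have directional derivatives [7], [17].

The theorem of Levy and Rockafellar follows at once.

**Theorem 3.3** ([8, Theorem 3.12])**.** *Let $(\bar x,\bar y)\in S_{\rm KKT}(\bar u,\bar v,\bar w)$. If $X$ is fully amenable at $\bar x$ and $K$ is fully amenable at $F(\bar w,\bar x)+\bar u$, then $\operatorname{gph}S_{\rm KKT}$ is locally a B-differentiable Lipschitz manifold of dimension $m+n+d$ around $(\bar u,\bar v,\bar w;\bar x,\bar y)$.*

**Proof.** Apply Theorem 2.5 with representations of $X$ and $K$ in which the sets $D$ are polyhedral. By Proposition 3.2, $P_X$ and $P_K$ are B-differentiable throughout $O_X$ and $O_K$. Hence the mapping $H$ in (6) is B-differentiable throughout its domain. □

Proto-differentiability, through which [8] arrives at this theorem, can be recovered from it. A multifunction $S$ is *proto-differentiable* at $\zeta\in\operatorname{gph}S$ if the sets $(\operatorname{gph}S-\zeta)/t$ have equal inner and outer limits as $t\searrow0$.

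**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, $S_{\rm KKT}$ is proto-differentiable at every point of its graph near $(\bar u,\bar v,\bar w;\bar x,\bar y)$.*

**Proof.** Let $\zeta\in U\cap\operatorname{gph}S_{\rm KKT}$. Write $\Phi(\zeta)=(q,H(q))$ and $J=\nabla\Phi(\zeta)$. For each $h$, the curve $t\mapsto\Phi^{-1}(q+th,H(q+th))$ lies in $\operatorname{gph}S_{\rm KKT}$ and has right derivative $J^{-1}(h,DH(q)(h))$ at $0$. So the inner limit contains $J^{-1}\operatorname{gph}DH(q)$.

Conversely, suppose $\zeta+t_k\eta_k\in\operatorname{gph}S_{\rm KKT}$ with $t_k\searrow0$ and $\eta_k\to\eta$. Applying $\Phi$ gives $(q,H(q))+t_k(J\eta+o(1))\in\operatorname{gph}H$, whence $J\eta\in\operatorname{gph}DH(q)$ by B-differentiability. So the outer limit is contained in the same set. □

## References

1. A. Auslender and R. Cominetti, *First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions*, Optimization 21 (1990), pp. 351–363.
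2. N.H. Chieu and L.V. Hien, *Computation of graphical derivative for a class of normal cone mappings under a very weak condition*, SIAM Journal on Optimization 27 (2017), pp. 190–204.
3. C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720, 2017.
4. S. Dempe, *Directional differentiability of optimal solutions under Slater's condition*, Mathematical Programming 59 (1993), pp. 49–69.
5. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. I, Springer, 2003.
6. H. Gfrerer and J.V. Outrata, *On computation of generalized derivatives of the normal-cone mapping and their applications*, Mathematics of Operations Research 41 (2016), pp. 1535–1556.
7. J.B. Kruskal, *Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping*, Proceedings of the American Mathematical Society 23 (1969), pp. 697–703.
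8. A.B. Levy and R.T. Rockafellar, *Proto-derivatives and the geometry of solution mappings in nonlinear programming*, Nonlinear Optimization and Applications (G. Di Pillo and F. Giannessi, eds.), Plenum Press, 1996. Theorem numbers refer to the manuscript of September 1995.
9. G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal 29 (1962), pp. 341–346.
10. A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, *Variational analysis of composite models with applications to continuous optimization*, arXiv:1905.08837, 2019.
11. R.A. Poliquin, *Proto-differentiation of subgradient set-valued mappings*, Canadian Journal of Mathematics 42 (1990), pp. 520–532.
12. R.A. Poliquin and R.T. Rockafellar, *Prox-regular functions in variational analysis*, Transactions of the American Mathematical Society 348 (1996), pp. 1805–1838.
13. R.T. Rockafellar, *Maximal monotone relations and the second derivatives of nonsmooth functions*, Annales de l'Institut Henri Poincaré, Analyse non linéaire 2 (1985), pp. 167–184.
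14. R.T. Rockafellar, *First- and second-order epi-differentiability in nonlinear programming*, Transactions of the American Mathematical Society 307 (1988), pp. 75–108.
15. R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, 1998.
16. A. Shapiro, *Sensitivity analysis of nonlinear programs and differentiability properties of metric projections*, SIAM Journal on Control and Optimization 26 (1988), pp. 628–645.
17. A. Shapiro, *Directionally nondifferentiable metric projection*, Journal of Optimization Theory and Applications 81 (1994), pp. 203–204.
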